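# Left Deviations of the Smallest Eigenvalue: a Wishart-Laguerre Lower Bound for I.I.D. Isotropic Rows when ln N ≪ M − N = O(N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real or complex $M\times N$ matrices $X$ with independent, identically distributed rows whose second-moment matrix is at most the identity. For $\ln N\ll M-N=O(N)$, we bound from below the probability that the smallest eigenvalue of $X^\dagger X$ falls under a fixed fraction of the Marčenko-Pastur edge. To leading order, the exponent is the left rate function of the Wishart-Laguerre ensemble, whatever the law of the rows. We check that real Gaussian rows attain the bound. For almost square matrices with $\ln N\ll M-N\ll N$, the exponent is the universal rate function of Katzav and Pérez Castillo.

---

Wishart introduced his random matrices in 1928 to describe sample covariances of Gaussian data [1]. Their later success owes much to the fact that typical spectral properties change little when the data are not Gaussian. Rare events are more sensitive to the law of the data, so it is less clear what a Gaussian large deviation formula says about other ensembles.

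The question matters most for the smallest eigenvalue. In mathematics, this eigenvalue governs the invertibility of random matrices and the geometry of random polytopes [2,3]. In compressive sensing, its left tail enters the number of measurements needed for recovery [4]. In statistics, it controls the error of least squares regression [5]. In the last two settings one can often choose the distribution of the measurements, and would like to make a small eigenvalue as unlikely as possible.

The aim of this work is to show that, among i.i.d. isotropic measurements and in the range of sizes stated below, no choice improves on the Wishart-Laguerre exponent.

Let $x_1,x_2,\dots$ be independent vectors with a common law $\mu$ on $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$). We call them rows and write $W_k=\sum_{i\le k}x_ix_i^\dagger$, so that $W_M=X^\dagger X$. Our only assumption on $\mu$ is
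$$
\mathbb E\,x_1x_1^\dagger\preceq 1 . \tag{1}
$$
The law may depend on $N$. It may be discrete or heavy-tailed, and its coordinates may be dependent. The Marčenko-Pastur law need not hold.

For real $k>N$, the function $\phi_k(s)=k/(1+s)-N/s$ has on $s>0$ the maximum $e_k=(\sqrt k-\sqrt N)^2$, which is the lower Marčenko-Pastur edge. For $0<z\le e_k$, the equation $\phi_k(s)=z$ reads $zs^2-(k-N-z)s+N=0$ and has positive roots $s_-\le s_+$. We define
$$
\mathcal I_k(z)=\frac12\int_{s_-}^{s_+}\big(\phi_k(s)-z\big)\,ds
=\frac12\Big[k\ln\frac{1+s_+}{1+s_-}-N\ln\frac{s_+}{s_-}-z(s_+-s_-)\Big]. \tag{2}
$$

For Gaussian rows, $\lambda_{\min}(W_M)$ concentrates at $e_M$ [6]. Katzav and Pérez Castillo [7] found by a Coulomb gas argument that it falls below $t<e_M$ with probability about $e^{-\beta\mathcal I_M(t)}$. For almost square matrices they obtained a rate function independent of $N$, $\beta$ and $M-N$. Stojnic [8] recently recovered (2) as an upper bound for real Gaussian rows.

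Beyond the Gaussian case, most work gives upper bounds on the left tail under moment or small-ball conditions [2,3,9,10]. Rate functions for independent entries were studied in [11] when $N$ is much smaller than $M$. For the largest eigenvalue of sub-Gaussian Wigner matrices, Cook, Ducatez and Guionnet [12] proved that deviations are at least as likely as in the Gaussian case. Their argument uses the independence of the entries.

We know of two lower bounds that hold for arbitrary rows. Gregoratti and Maran [13] showed that the least singular value of a square matrix is below $\varepsilon$ with probability at least $c\varepsilon$ as $\varepsilon\to0$. Their constant depends on the law and the dimension. Mourtada [5, Proposition 4] proved, for real isotropic rows with $N\ge2$ and $t\le M$, that
$$
\mathbb P(\lambda_{\min}(W_M)\le t)\ge(0.025\,t/M)^{M/2}.
$$
This holds at every size, but its exponent is of order at least $M$, even when $M-N\ll N$. The following result gives the optimal exponent, which is of order $M-N$.

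**Theorem.** *Fix $\xi\in(0,1)$ and $A>0$. Let $M=N+a$ with $a/\ln N\to\infty$ and $a\le AN$, and put $t=\xi e_M$. For $\beta=1,2$, uniformly over all laws satisfying (1),*
$$
\mathbb P\big(\lambda_{\min}(W_M)\le t\big)\ \ge\ \exp\big[-\beta\,\mathcal I_M(t)-o(a)\big]. \tag{3}
$$
*For real standard Gaussian rows,*
$$
\mathbb P\big(\lambda_{\min}(W_M)\le t\big)\ \le\ O(N)\,e^{-\mathcal I_M(t)} . \tag{4}
$$
*Hence for $\beta=1$ the infimum of this probability over all such laws is $\exp[-\mathcal I_M(t)+o(a)]$.*

The proof adds the rows in order. It steers the smallest eigenvalue along the tangent to the curve $k\mapsto e_k$ that ends at $(M,t)$. Whenever the eigenvalue touches this line, we tilt the next block of rows just enough to produce a later touch. The cost of the tilting is bounded by a ratio of determinants. Averaging that ratio over the order of the rows gives exactly (2).

Several ingredients have precedents. Tilting along a random direction underlies the spherical integral method of Guionnet and Husson [14], and an intermediate value argument selects the tilt in [12]. Moving barriers come from [15,9]. Identity (8) below was combined with exchangeability at $z=0$ in [5]. Lemma 2 is related to the argument with normal vectors in [13].

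We begin by fixing the scales. Let $\theta$ be the larger root of $\phi_M(s)=t$, and set
$$
\tau=\frac1{1+\theta},\qquad z_k=\phi_k(\theta)=k\tau-\frac N\theta,\qquad k_*=N\Big(1+\frac1\theta\Big)^2,\qquad g_k=\frac{N}{\theta z_k}. \tag{5}
$$
Then $z_M=t$, $k_*<M$ and $z_{k_*}=e_{k_*}=N/\theta^2$. For $k\ge k_*$, the roots of $\phi_k=z_k$ are $g_k\le\theta$. The sum and product of the roots give, for $k_*\le k\le M+a$,
$$
k-N\asymp a,\qquad z_k\asymp t\asymp a^2/N,\qquad g_k\asymp\theta\asymp1/\tau\asymp N/a . \tag{6}
$$

Fix a small $\delta>0$ and put
$$
\kappa=\delta t,\quad y_k=z_k+\kappa,\quad m=\Big\lfloor\frac{\kappa}{9\tau}\Big\rfloor\asymp\delta a,\quad K=M+2m,\quad r_k=2+\Big\lfloor\frac{k-k_*}{m}\Big\rfloor . \tag{7}
$$
We also write
$$
G_k(z)=\operatorname{Tr}(W_k-z)^{-1},\qquad D_k=\det(W_k-z_k),\qquad b=(1+\theta)e^{-\tau\theta},\qquad d_k=(N/\theta)^Nb^k .
$$

Implicit constants depend only on $A$ and on a compact range for $\xi$, unless they carry a subscript $\delta$. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $\delta$. A quantity is *non-negligible* if it is at least $N^{-O_\delta(1)}$, and *negligible* if it is smaller than every power of $N$. Note that $r_k=O(1/\delta)$, and that $e^{-c_\delta a}$ is negligible for any constant $c_\delta>0$.

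A single row can move $\lambda_{\min}$ a long way, so we measure the distance to a level by counting rows. For $y\ge0$, let $n_k(y)$ be the least number of rows that must be deleted from $x_1,\dots,x_k$ to make the smallest eigenvalue at most $y$. It is symmetric in the rows and nonincreasing in $y$. Adding a row increases it by $0$ or $1$, and replacing a row changes it by at most $1$.

If $n_k(y)\ge2$ and $z\le y$, the rank-one determinant formula gives
$$
\sum_{i=1}^k\frac{\det(W_k-x_ix_i^\dagger-z)}{\det(W_k-z)}=k-N-zG_k(z), \tag{8}
$$
and every term on the left is positive. In particular, $\tau G_k(z)=O(1)$ whenever in addition $z\asymp t$ and $k-N\asymp a$.

Our first lemma supplies a starting point on the line.

**Lemma 1.** *There is a constant $C_0$ such that, with probability $1-o(1)$:*

*(i) $n_k(y_k)\le1$ for $k=\lceil k_*\rceil$;*

*(ii) $D_k\le d_ke^{C_0\delta N}$ for every $k\in[k_*,K]$ with $n_k(y_k)\ge2$.*

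*Proof.* Fix $k\in[k_*,K]$, $0\le z\le y_k-\kappa/2$ and $\bar G\in(0,\infty]$. Suppose that, for some $\eta=\eta(\delta)\in(0,1)$,
$$
\frac{k}{1+G}+zG\ge(1+4\eta)(k-N)\qquad\text{for all }0\le G\le \bar G . \tag{9}
$$
We claim that $\mathcal E_k$ then has negligible probability, where $\mathcal E_l=\{n_l(y_k)\ge2,\ G_l(z)\le \bar G\}$.

The events $\mathcal E_l$ increase with $l$. On $\mathcal E_l$, the Sherman-Morrison formula gives $G_{l+1}(z)\ge G_l(z)-2/\kappa$. Use (8) and exchangeability on $\mathcal E_{l+1}$, restrict to $\mathcal E_l$, and then apply (1) and Jensen's inequality to the last row. For $l\ge k$ and large $N$, this gives
$$
\begin{aligned}
(l+1-N)\,\mathbb P(\mathcal E_{l+1})
&\ge\mathbb E\Big[\frac{l+1}{1+x_{l+1}^\dagger(W_l-z)^{-1}x_{l+1}}+zG_{l+1}(z);\ \mathcal E_l\Big]\\
&\ge\mathbb E\Big[\frac{k}{1+G_l(z)}+zG_l(z)-\frac{2z}\kappa;\ \mathcal E_l\Big]
\ \ge\ (1+3\eta)(k-N)\,\mathbb P(\mathcal E_l).
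\end{aligned}
$$
Thus $\mathbb P(\mathcal E_l)$ grows by a factor of at least $1+\eta$ for $\lfloor\eta(k-N)\rfloor$ consecutive steps. This proves the claim.

For (i), take $z=z_k+\kappa/2$ and $\bar G=\infty$. Here $w=\sqrt z-\sqrt{e_k}\asymp\delta a/\sqrt N$. The left side of (9) is at least
$$
2\sqrt{kz}-z=k-(\sqrt N-w)^2\ge k-N+w\sqrt N ,
$$
so (9) holds.

For (ii), let $0\le z\le z_k$ and let $g(z)$ be the smaller root of $\phi_k=z$. This root increases with $z$ and is at most $\theta$. For $G\le \bar G=(1-\delta)g(z)$,
$$
\frac k{1+G}+zG-(k-N)=\frac{zG^2-(k-N-z)G+N}{1+G}\ge\frac{\delta^2N}{1+\theta},
$$
so (9) holds again. Apply the claim for each $k$ at $\lceil1/\delta\rceil$ equally spaced values of $z$, starting from $0$. Both $G_k$ and $g$ are increasing. Therefore, outside a negligible event, $n_k(y_k)\ge2$ implies
$$
\int_0^{z_k}G_k(z)\,dz\ge\int_0^{z_k}g(z)\,dz-2\delta\theta z_k .
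$$

The Cauchy-Binet formula and (1) give $\mathbb E\det W_k\le k!/(k-N)!$. Let
$$
F(s,z)=k\ln(1+s)-N\ln(s/N)-zs-N .
$$
Since $g(0)=N/(k-N)$, we have $\ln[k!/(k-N)!]\le F(g(0),0)+\ln k$. Since $\partial_sF=\phi_k-z$, we have $\frac{d}{dz}F(g(z),z)=-g(z)$ and $F(g_k,z_k)\le F(\theta,z_k)=\ln d_k$.

By Markov's inequality, with probability $1-o(1)$ and for all the $k$ in question,
$$
\ln D_k=\ln\det W_k-\int_0^{z_k}G_k(z)\,dz\le\ln d_k+O(\delta a)+O(\ln N).\qquad\square
$$

On the event of Lemma 1, consider the last $k\in[k_*,K]$ with $n_k(y_k)\le r_k$. It takes some deterministic value $k_0$ with probability at least $1/(2K)$. If $k_0=K$, the estimate (17) below already holds with $k=K$, so assume $k_0<K$.

The difference $n_k(y_k)-r_k$ increases by at most one at each step. It therefore vanishes at the last time just defined, and is positive afterwards. We cut the later rows into blocks of length $m$ and set
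$$
k_j=k_0+jm,\qquad \Delta_j=n_{k_j}(y_{k_j})-r_{k_j},\qquad \mathcal B_j=\Big\{\min_{j\le i\le J}\Delta_i=0\Big\}, \tag{10}
$$
for $0\le j\le J=\lfloor(K-k_0)/m\rfloor$. Note that $J=O(1/\delta)$ and $r_{k_{j+1}}=r_{k_j}+1$.

We now construct the tilted measures. Put $\gamma=be^{C_1\delta}$, where $C_1\ge1$ will be fixed in Lemma 2. We show by induction on $j\le J$ that there is a function $L_j\ge0$ of the first $k_j$ rows with three properties:

- $\mathbb EL_j\le1$;
- $\mathbb E[L_j;\mathcal B_j]$ is non-negligible;
- wherever $L_j>0$,

$$
\Delta_0,\dots,\Delta_j\ge0,\qquad D_{k_0}\le d_{k_0}e^{C_0\delta N},\qquad L_j^{2/\beta}\le N^{O_\delta(1)}\,\gamma^{jm}\,\frac{D_{k_0}}{D_{k_j}} . \tag{11}
$$

For $L_0$, take the indicator of the first two conditions in (11).

Suppose that $L_j$ is given, with $j<J$. Write $k=k_j$, $r=r_k$ and $H=W_k-z_k$. When $\Delta_j=0$, we have $H\succ\kappa$. We can then choose, measurably, a set $S$ of $r$ rows and a unit vector $v$ such that
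$$
W'=W_k-\sum_{l\in S}x_lx_l^\dagger,\qquad W'v=\lambda'v,\qquad 0\le\lambda'\le y_k .
$$

Given the first $k$ rows, let $h$ be a Gaussian vector with covariance $H^{-1}$, independent of the later rows. We normalise Lebesgue measure so that its density is $D_k^{\beta/2}e^{-\beta\langle h,Hh\rangle/2}$. For $\sigma\ge0$ put $u_\sigma=h+\sigma v$. The tilted row laws are
$$
\nu_u=\frac{f_u}{Z(u)}\,\mu,\qquad f_u(x)=e^{-\beta|\langle x,u\rangle|^2/2},\qquad Z(u)=\int f_u\,d\mu .
$$

The next lemma replaces the central limit theorem, which is not available under (1). It shows that $Z(u_\sigma)$ is rarely much smaller than it would be for Gaussian rows.

**Lemma 2.** *The constant $C_1$ can be chosen, independently of $j$ and $\delta$, so that the following holds. Let $(\Gamma,p)$ be either $(\gamma,\tau)$ or $(4\gamma,\ \tau-N/(2\theta K))$. Then, uniformly in $\sigma\ge0$,*
$$
\mathbb E\Big[L_j;\ \Delta_j=0,\ |\langle v,h\rangle|^2\le\frac8\kappa,\ Z(u_\sigma)^{-2/\beta}>\Gamma e^{p|u_\sigma|^2}\Big]\le N^{O_\delta(1)}e^{-\beta\delta N/2}. \tag{12}
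$$

*Proof.* The vectors $u=u_\sigma$ and $h$ differ only along the eigenvector $v$. Hence
$$
\begin{aligned}
\langle u,(W'-y_k)u\rangle&=\langle h,(W'-y_k)h\rangle+(\lambda'-y_k)\big(|\langle v,u\rangle|^2-|\langle v,h\rangle|^2\big)\\
&\le\langle h,Hh\rangle+y_k|\langle v,h\rangle|^2 .
\end{aligned}
$$
By (11),
$$
L_j^{2/\beta}D_k\le B:=N^{O_\delta(1)}d_k\,e^{C_0\delta N+C_1\delta(k-k_0)} .
$$
On the event in (12), the product of $L_j$ and the conditional density of $u$ is therefore at most
$$
\big(Be^{8y_k/\kappa}e^{y_k|u|^2}\big)^{\beta/2}\sum_{|S|=r}\ \prod_{l\le k,\ l\notin S}f_u(x_l).
$$
At fixed $u$, each product has expectation $Z(u)^{k-r}$. Integrating over the $u$ allowed in (12) bounds the left side of (12) by
$$
K^r\left[\frac{Be^{8y_k/\kappa}}{\Gamma^{k-r}\big((k-r)p-y_k\big)^N}\right]^{\beta/2}.
$$

For the first pair, $(k-r)\tau-y_k=N/\theta-\kappa-r\tau\ge e^{-C\delta}N/\theta$ for some constant $C$. Since $k_0-r\ge N$, the bracket is at most $N^{O_\delta(1)}e^{(C_0+C-C_1)\delta N}$. We take $C_1=C_0+C+1$.

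For the second pair, $(k-r)p-y_k\ge N/(4\theta)$. The resulting factor $4^N$ is cancelled by the extra factor $4^{k-r}$ in $\Gamma^{k-r}$. $\square$

Let $\mathcal U(\Gamma)=\{u:Z(u)^{-2/\beta}\le\Gamma e^{\tau|u|^2}\}$. Suppose we draw the next $q\le m$ rows independently from $\nu_{u_\sigma}$, and discard the outcome unless $u_\sigma\in\mathcal U(\Gamma)$. Their sub-probability density with respect to $\mu^{\otimes q}$ is
$$
\ell_{q,\sigma,\Gamma}=\mathbb E_h\Big[\mathbf 1\{u_\sigma\in\mathcal U(\Gamma)\}\prod_{l=k+1}^{k+q}\frac{f_{u_\sigma}(x_l)}{Z(u_\sigma)}\Big]. \tag{13}
$$
As long as the sample stays above the line, this density has a bound that does not depend on $\sigma$.

**Lemma 3.** *Let $\Delta_j=0$. Suppose that either $\sigma=0$, or else $q=m$ and $\Delta_{j+1}\ge0$. Then $\ell_{q,\sigma,\Gamma}^{2/\beta}\le\Gamma^qD_k/D_{k+q}$.*

*Proof.* Let $H_+=W_{k+q}-z_{k+q}$, so that $H_+\succeq H-m\tau\succ0$. Write $u=u_\sigma$. The integrand in (13) is at most $\Gamma^{\beta q/2}e^{-\beta\langle u,(H_+-H)u\rangle/2}$. Performing the Gaussian integral gives
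$$
\ell_{q,\sigma,\Gamma}^{2/\beta}\le\Gamma^q\frac{D_k}{D_{k+q}}\,e^{-\min_hQ(h)},\qquad Q(h)=\langle h,Hh\rangle+\langle u,(H_+-H)u\rangle .
$$
It remains to show that $Q\ge0$. This is clear for $\sigma=0$. Otherwise we may take $\sigma=1$ by homogeneity. Put $s=\operatorname{Re}\langle v,u\rangle$.

If $s\le1/2$, then $|h|\ge1/2$ and $|u|\le3|h|$. Hence $Q\ge\kappa|h|^2-m\tau|u|^2\ge0$.

If $s>1/2$, let $H'$ and $H'_+$ be obtained from $H$ and $H_+$ by deleting the rows in $S$. Since $\Delta_{j+1}\ge0$ means $n_{k+m}(y_{k+m})\ge r+1$, we have $H'_+\succ\kappa$. Also $H'v=(\lambda'-z_k)v$ with $\lambda'-z_k\le\kappa$. Therefore
$$
\begin{aligned}
Q&\ge\langle h,H'h\rangle-\langle u,H'u\rangle+\langle u,H'_+u\rangle\\
&\ge(\lambda'-z_k)(1-2s)+\kappa s^2\ \ge\ \kappa(1-s)^2 .\qquad\square
\end{aligned}
$$

We can now select the tilt. The event $\mathcal B_j$ is contained in $\mathcal B_{j+1}\cup\mathcal T$, where
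$$
\mathcal T=\{\Delta_j=0,\ \Delta_i\ge1\text{ for all }i>j\}.
$$
If $\mathbb E[L_j;\mathcal B_{j+1}]\ge\frac12\mathbb E[L_j;\mathcal B_j]$, no tilt is needed, and we set $L'=L_j$ and $q=0$. Otherwise $\mathbb E[L_j;\mathcal T]$ is non-negligible, and we proceed as follows.

Let $\sigma_*^2=C_2\theta\ln N$, and let $\sigma$ range over the grid $0,\sigma_*/T,2\sigma_*/T,\dots,\sigma_*$. Here $T$ is a power of $N$ chosen below. Consider the conditions
$$
|h|^2\le8G_k(z_k),\qquad|\langle v,h\rangle|^2\le\frac8\kappa,\qquad u_\sigma\in\mathcal U(\gamma)\ \text{on the grid},\qquad u_{\sigma_*}\in\mathcal U(1/N). \tag{14}
$$
Given the first $k$ rows, the first two conditions hold with probability at least $3/4$, by Markov's inequality.

When they hold, the other two fail only on a set of negligible $L_j$-weight. For the third condition, use Lemma 2 with the first pair and a union bound. For the fourth, use the second pair. Indeed $|u_{\sigma_*}|\ge\sigma_*/2$, so for a large enough constant $C_2$,
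$$
4\gamma\,e^{-N|u_{\sigma_*}|^2/(2\theta K)}\le 1/N .
$$

Under (14) we have $\tau|u_\sigma|^2=O(\ln N)$. Hence $1/Z(u_\sigma)\le N^{C_3}$, with $C_3$ independent of $T$. By (1), $\int|f_u-f_{u'}|\,d\mu\le|u-u'|$. Consecutive laws $\nu_{u_\sigma}$ on the grid are therefore within total variation distance $\sigma_*N^{C_3}/T$.

We deform the block $x_{k+1},\dots,x_{k+m}$ in two stages, keeping all other rows fixed:

1. Replace its rows one at a time by independent samples from $\nu_{u_0}$.
2. Increase $\sigma$ along the grid to $\sigma_*$. At each of the $m$ positions, independently, use a maximal coupling of consecutive laws.

The probability that two rows ever change in the same step is at most $m^2\sigma_*^2N^{2C_3}/T$. We choose $T$ to make this $o(1)$.

At the end of the deformation the sample has almost always crossed the line. Indeed, $H_+\succeq H-m\tau$ and (8) give $D_k/D_{k+m}\le e^{2m\tau G_k(z_k)}=e^{O(m)}$. By Lemma 3 with $\Gamma=1/N$, the conditional probability that (14) holds and the final block has $\Delta_{j+1}\ge0$ is at most $(N^{-m}e^{O(m)})^{\beta/2}=o(1)$.

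Given the first $k$ rows, all these exceptional events are independent of the original later rows, and hence of $\mathcal T$. So the following holds on a set of non-negligible $L_j$-weight. The conditions (14) are satisfied, and the integer $\min_{i>j}\Delta_i$ starts positive, ends negative, and changes by at most one at each step. It must therefore vanish at some step.

There are only polynomially many steps, so one deterministic step carries non-negligible weight. Let $(q,\sigma)$ be its parameters, so that $\sigma=0$ or $q=m$, and put
$$
L'=L_j\,\mathbf 1\{\Delta_j=0\}\,\ell_{q,\sigma,\gamma}.
$$
With or without a tilt, $L'$ depends only on the first $k+q$ rows. It satisfies $\mathbb EL'\le1$, and $\mathbb E[L';\mathcal B_{j+1}]$ is non-negligible.

The remaining $m-q$ rows of the block are not tilted. Let $k+q\le l<k+m$ and work on $\{L'>0\}$. The eigenvalues $\rho$ of $(W_l-z_{l+1})^{-1}$ lie in $(0,2/\kappa]$; call their sum $G$. Put $\tau'=\tau(1-\tau/\kappa)$. By (1),
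$$
\mathbb E\Big[\frac{D_{l+1}}{D_l}\,\Big|\,x_1,\dots,x_l\Big]\le\frac{1+G}{\prod_\rho(1+\tau\rho)}\le(1+G)e^{-\tau'G}\le\frac{e^{\tau'-1}}{\tau'}=(1+o(1))\,b\le\gamma . \tag{15}
$$
Thus $\mathbb E[L'D_{k+m}/D_{k+q}]\le\gamma^{m-q}$. Define
$$
L_{j+1}=L'\,\mathbf 1\big\{\Delta_{j+1}\ge0,\ D_{k+m}\le N^{C_\delta}\gamma^{m-q}D_{k+q}\big\}.
$$
For $C_\delta$ large, Markov's inequality shows that $\mathbb E[L_{j+1};\mathcal B_{j+1}]$ is still non-negligible. Lemma 3 gives (11) for $j+1$. This completes the induction.

The construction singled out one ordering of the rows, whereas the event of interest is symmetric in them. We now use this symmetry, running $k$ over $k_0<k\le k_J$.

Let $\mathcal S_k$ be the $\sigma$-field of events invariant under permutations of the first $k$ rows. Let $\mathcal R_k=\{n_k(z_k+\kappa/2)\ge2\}$. Where $L_J>0$, all the $\mathcal R_k$ hold, because $m\tau\le\kappa/9$.

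On $\mathcal R_k$, put $z=z_{k-1}$, and let $\rho\le2/\kappa$ run over the eigenvalues of $(W_k-z)^{-1}$. Their sum $G$ satisfies $\tau G=O(1)$. By (8),
$$
\mathbb E\Big[\frac{D_{k-1}}{D_k}\,\Big|\,\mathcal S_k\Big]=\frac{k-N-zG}{k\prod_\rho(1-\tau\rho)}=(1+o(1))\,\frac{k-N-zG}{k}\,e^{\tau G}.
$$
Apply $we^{-w}\le e^{-1}$ with $w=\tau(k-N-zG)/z$, and then replace $z$ by $z_k$. Using $k\tau=z_k(1+g_k)$ and $\tau(k-N)/z_k-1=\tau g_k$, we obtain
$$
\mathbb E\Big[\frac{D_{k-1}}{D_k}\,\Big|\,\mathcal S_k\Big]\le(1+o(1))\,\frac{z_k}{k\tau}\,e^{\tau(k-N)/z_k-1}=(1+o(1))\,\frac{e^{\tau g_k}}{1+g_k}. \tag{16}
$$

Insert (11) into $\mathbb E[L_J;\mathcal B_J]$ and write $D_{k_0}/D_{k_J}$ as a telescoping product. Condition successively on $\mathcal S_{k_0+1},\dots,\mathcal S_{k_J}$, using Jensen's inequality for the power $\beta/2\le1$. Since $\mathcal B_J=\{\Delta_J=0\}$ belongs to all these $\sigma$-fields,
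$$
N^{-O_\delta(1)}\le\mathbb P(\Delta_J=0)\,\exp\Big[\frac\beta2\sum_{k_0<k\le k_J}\Big(\ln\frac{1+\theta}{1+g_k}-\tau(\theta-g_k)\Big)+O(\delta a)\Big].
$$
By (2), the summand equals
$$
\int_{g_k}^\theta\Big(\frac1{1+s}-\tau\Big)ds=2\,\frac{d}{dk}\,\mathcal I_k(z_k).
$$
It is nonnegative, increasing in $k$, and $O(1)$. Since $\mathcal I_{k_*}(z_{k_*})=0$, the sum is at most $2\mathcal I_M(t)+O(m)$. Hence, for some deterministic $k\in(M+m,K]$,
$$
\mathbb P\big(n_k(y_k)\le r_k\big)\ge\exp\big[-\beta\mathcal I_M(t)-O(\delta a)\big]. \tag{17}
$$

On this event, some $k-r_k\ge M$ of the rows give a smallest eigenvalue at most $y_K\le(1+2\delta)t$. There are at most $K^{r_k}=e^{o(a)}$ choices for the deleted rows. A union bound and monotonicity in the number of rows give
$$
\mathbb P\big(\lambda_{\min}(W_M)\le(1+2\delta)t\big)\ge\exp\big[-\beta\mathcal I_M(t)-O(\delta a)\big].
$$
Finally, replace $\xi$ by $\xi/(1+2\delta)$. This changes $\mathcal I_M(t)$ by $O(\delta a)$, because $|\mathcal I_M'(t)|=O(a/t)$. Letting $N\to\infty$ and then $\delta\to0$ proves (3).

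We next compare with the Gaussian ensemble. The bound (4) is Stojnic's [8] when $M/N$ has a limit greater than one. We repeat the argument to cover almost square matrices as well.

Let $X$ be real standard Gaussian and let $\zeta$ be an independent standard normal variable. Gordon's min-max comparison [16] states that $\sqrt{\lambda_{\min}(W_M)}+\zeta$ stochastically dominates $\chi_M-\chi_N$, a difference of independent chi variables. With $g=g_M$ and $\omega=\sqrt t\,(\theta-g)=O(\sqrt N)$, it follows that
$$
\mathbb P\big(\lambda_{\min}(W_M)\le t\big)\le e^{\omega\sqrt t-\omega^2/2}\ \mathbb Ee^{-\omega\chi_M}\ \mathbb Ee^{\omega\chi_N}.
$$
Apply Stirling's formula to the chi density. The resulting exponent has second derivative at most $-1$, so for $n=M,N$,
$$
\mathbb Ee^{\pm\omega\chi_n}\le O(\sqrt n)\,\exp\max_{s>0}\Big[\pm\omega s-\tfrac12\big(s^2-n-n\ln(s^2/n)\big)\Big].
$$
We have $tg\theta=N$ and $t(1+g)(1+\theta)=M$. The two maxima are therefore attained at $s=\sqrt t\,(1+g)$ for $\chi_M$ and at $s=\sqrt t\,\theta$ for $\chi_N$. The exponents add up to
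$$
\frac t2(\theta-g)-\frac M2\ln\frac{1+\theta}{1+g}+\frac N2\ln\frac\theta g=-\mathcal I_M(t).
$$
This proves (4) and completes the proof of the theorem. For $\beta=2$, the exponent in (3) is the Gaussian one given in [7], whose upper bound we have not reproved.

Differentiating (2) in $z$ gives the more familiar form
$$
\mathcal I_M(t)=\int_t^{e_M}\frac{\sqrt{(e_M-s)(e_M+4\sqrt{MN}-s)}}{2s}\,ds=N\,\Phi_-^{(\min)}\Big(\frac{e_M-t}{N}\Big), \tag{18}
$$
where $\Phi^{(\min)}_-$ is the left rate function of [7].

The case of almost square matrices deserves a separate statement. Let $\ln N\ll a\ll N$. Then $e_M\sim a^2/(4N)$, and (18) is asymptotic to $a\int_\xi^1\sqrt{1-s}\,ds/(2s)$. For every law satisfying (1) and every fixed $\xi\in(0,1)$, the theorem gives
$$
\mathbb P\Big(\lambda_{\min}(W_M)\le\frac{\xi a^2}{4N}\Big)\ge\exp\Big[-\beta a\Big(\ln\frac{1+\sqrt{1-\xi}}{\sqrt\xi}-\sqrt{1-\xi}\Big)-o(a)\Big]. \tag{19}
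$$
The function in parentheses is $\Psi_-^{(\min)}(\xi)$ of [7]. There it was called universal because it does not depend on $N$, $\beta$ or $a$. In this range of $a$, (19) shows that it also bounds the rate of every ensemble with i.i.d. isotropic rows.

Simple examples mark the limits of the statement.

- **There is no matching upper bound for all laws.** With independent $\pm1$ entries, two given columns coincide with probability $2^{-M}$. This exceeds the Gaussian tail at fixed $M/N>1$ and small $\xi$, as noted in [17].
- **Independence cannot be weakened to exchangeability.** Take $N$ columns of an $M\times M$ Haar orthogonal matrix and multiply them by $\sqrt M$. The rows are exchangeable and isotropic, yet $\lambda_{\min}=M$ always.
- **The right tail has no analogous extremal property.** Let $M=2N$ and let $\mu$ be uniform on the coordinate vectors of length $\sqrt N$. Then $\lambda_{\min}=2N$ with probability $e^{-O(N)}$, far above the Gaussian value $e^{-cN^2}$. On the other hand, isotropic rows that vanish with overwhelming probability make the right tail as thin as one likes.

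In conclusion, for i.i.d. real or complex rows satisfying (1) and for $\ln N\ll M-N=O(N)$, a fall of the smallest eigenvalue to a fixed fraction of the edge is at least as likely as the Wishart-Laguerre rate function predicts, to leading exponential order. In the real case Gaussian rows attain the bound, so the exponent cannot be improved.

Our polynomial losses leave open the range $M-N=O(\ln N)$, which includes the fixed values of $M-N$ considered in [7]. We have not treated $\xi\to0$ or quaternionic rows. It would also be interesting to know whether (1) can be relaxed to $\mathbb E|x_1|^2\le N$.

---

[1] J. Wishart, Biometrika **20A**, 32 (1928).

[2] M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).

[3] A. E. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann, Adv. Math. **195**, 491 (2005).

[4] E. J. Candès and T. Tao, IEEE Trans. Inf. Theory **52**, 5406 (2006).

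[5] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, arXiv:1912.10754.

[6] J. W. Silverstein, Ann. Probab. **13**, 1364 (1985).

[7] E. Katzav and I. Pérez Castillo, Phys. Rev. E **82**, 040104 (2010); arXiv:1005.5058.

[8] M. Stojnic, *An RDT based approach to large deviations of Wishart and Wigner matrices spectral edges*, arXiv:2606.25501.

[9] N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, arXiv:1106.2775.

[10] V. Koltchinskii and S. Mendelson, *Bounding the smallest singular value of a random matrix without concentration*, arXiv:1312.3580.

[11] A. Fey, R. van der Hofstad and M. J. Klok, *Large deviations for eigenvalues of sample covariance matrices, with applications to mobile communication systems*, arXiv:0712.3650.

[12] N. A. Cook, R. Ducatez and A. Guionnet, *Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices*, arXiv:2302.14823.

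[13] M. Gregoratti and D. Maran, *Least singular value and condition number of a square random matrix with i.i.d. rows*, arXiv:2004.06757.

[14] A. Guionnet and J. Husson, Ann. Probab. **48**, 1436 (2020).

[15] J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[16] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (Springer, 1988).

[17] J. Husson and B. McKenna, *Large deviations for the largest eigenvalue of generalized sample covariance matrices*, arXiv:2302.02847, Remark 2.17.
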